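# Conformal Counterfactual Inference under Hidden Confounding: The Optimal Probability of Beating the Naive Interval

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized trial gives valid prediction intervals for potential outcomes, and one hopes to shorten them with confounded observational data. For a Gaussian linear model with $d$ features and $m$ trial samples, Chen, Guo, Ton and Liu state that their weighted conformal interval is shorter than the naive trial-only interval, up to a vanishing term. Their bound on the failure probability has four terms, one of which is $\exp(-\Theta(d^2/m))$. We show that this statement can fail under fixed confounding, and we determine the best guarantee of this kind. Our method TCP-SC has distribution-free finite-sample coverage. For every level of confounding, it is shorter than the naive interval by an explicit factor, except with probability $O(\exp(-c\,d^{3/2}/\sqrt m))$. A lower bound shows that, for $d$ between a constant and a small multiple of $m$, the optimal failure exponent among all valid methods has order $d^{3/2}/\sqrt m+\log m$. Under weak confounding we also find the exact constant in the exponent, among methods that are valid given the training fold.

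## 1 Introduction

Choosing a treatment for one person calls for a range of plausible outcomes under each option. Trials support such ranges but are small. Observational studies are large, but unrecorded variables may have influenced both treatment and outcome.

Lei and Candès [2] brought conformal prediction to this problem under ignorability, and Jin, Ren and Candès [3] allowed confounding of bounded strength. Chen et al. [1] replaced such assumptions by a small trial. Their method, wTCP-DR, reweights observational residuals by an estimated density ratio. Their main theorem compares it with the *naive method*, which is split conformal prediction on the trial alone.

That result has three limitations. Coverage is guaranteed only up to the error in the density ratio. The width comparison does not hold as stated (Proposition 2). Finally, its failure bound is small only when $d\gg\sqrt m$, because the two widths are controlled separately and the naive width fluctuates by $m^{-1/2}$.

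We propose *Transductive Conformal Prediction with Shared Calibration* (TCP-SC). It fits on all the data but calibrates on the same points as the naive method, so that most of this fluctuation cancels. It has three properties:

(i) Coverage is at least $1-\alpha$ for all distributions, and no density ratio is needed.

(ii) In the Gaussian model it is strictly shorter than the naive interval with probability tending to one once $d\gg m^{1/3}$, however strong the confounding.

(iii) Its failure exponent $d^{3/2}/\sqrt m$ has the optimal order whenever it exceeds $\log m$ and $d/m$ is small.

Section 2 fixes the setting. Section 3 presents TCP-SC, the main theorem and the lower bound. Section 4 gives a split variant that attains an exact optimal constant. Section 5 treats individual treatment effects, Section 6 reviews related work, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Problem setting

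Fix a treatment arm, and write $x\in\mathbb R^d$ for the feature vector. We have $n$ i.i.d. observational samples from $p^O$. Independently, we have $m=2M$ i.i.d. interventional samples $(x_i,y_i)_{i=1}^m$ from $p^I$. The test point is a further draw from $p^I$ and has index $N=m+1$. Hidden confounding allows $p^O(y\mid x)\ne p^I(y\mid x)$.

Samples $1,\dots,M$ form the *calibration fold*, and samples $M+1,\dots,m$ form the *training fold*. A method may be randomized and may return any measurable set $C=C(x_N)$. Its width $|C|$ is its Lebesgue measure.

A method is *valid* if $\mathbb P(y_N\in C)\ge1-\alpha$ for all $p^O,p^I$. It is *fold-valid* if this holds even when the observational data and the training fold are fixed at arbitrary values.

Let $\phi,\Phi$ be the standard normal density and distribution function. Put
$$z=\Phi^{-1}(1-\alpha/2),\qquad \gamma=d/N,\qquad \Gamma=d^{3/2}/\sqrt m .$$
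Unless stated otherwise, $c,K>0$ depend only on $\alpha\in(0,1)$ and may change from line to line.

### 2.2 Background: Conformal Prediction

Let $k=\lceil(1-\alpha)(M+1)\rceil$, and assume $k\le M$. For a vector $a$, let $q(a)$ be the $k$-th smallest of $|a_1|,\dots,|a_M|$. Conformal prediction [4, 5] rests on one fact: if $a_1,\dots,a_M,a_N$ are exchangeable, then
$$\mathbb P(|a_N|\le q(a))\ge k/(M+1)\ge1-\alpha. \tag{1}$$
The first inequality is an equality when the absolute values are almost surely distinct.

### 2.3 Weighted Conformal Prediction

For each candidate outcome, wTCP-DR [1] fits a regression to the observational data and the candidate point. It weights these points in proportion to an estimate of $p^I/p^O$, placing the candidate's weight at $+\infty$. The candidate is accepted if its absolute residual is at most the weighted $(1-\alpha)$-quantile of the absolute residuals.

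## 3 Conformal Prediction of Counterfactuals: TCP-SC

**The Naive Method.** Let $\hat\theta$ be the least squares fit on the training fold, and let $\nu_i=y_i-x_i^\top\hat\theta$ for $i\le M$. The naive interval is $C_{\rm naive}=x_N^\top\hat\theta\pm q(\nu)$.

**Transductive Conformal Prediction with Shared Calibration.** The observational data enter through a *pilot* $\tilde\theta\in\mathbb R^d$, which can be any function of them. We shrink the trial fit towards the pilot with a James–Stein factor, in the manner of [6, 7, 8].

> **Algorithm 1 (TCP-SC).** Let $X$ have rows $x_1^\top,\dots,x_N^\top$, and let $P$ project onto its column space. For each candidate value of $y_N$:
>
> 1. Form $Y=(y_i-x_i^\top\tilde\theta)_{i\le N}$, $A=\|PY\|^2$ and $B=\|Y-PY\|^2$.
> 2. Set $g=\min\{1,\ dB/((N-d)A)\}$, with $g=1$ if $A=0$ or $d\ge N$.
> 3. Compute the residuals $r=Y-(1-g)PY$.
> 4. Accept the candidate if $|r_N|\le q(r)$.
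>
> Return the convex hull $C_{\rm TCP}$ of the accepted candidates.

The fit uses all $N$ points, while $q(r)$ uses only the calibration fold. No grid is needed. The candidate axis splits into at most three pieces, on each of which $r_i=\pm r_N$ is a polynomial equation of degree at most three.

**Proposition 1.** *TCP-SC is fold-valid, and hence valid.*

*Proof.* At the true $y_N$, permuting the calibration and test points permutes their residuals. Apply (1). ∎

### 3.1 Case Study: Additive Gaussian Noise Model

We compare widths under two assumptions on the interventional distribution.

- **A1** Additive Gaussian noise: $y\mid x\sim\mathcal N(x^\top\theta^I,\sigma^2)$.
- **A2** Gaussian features: $x\sim\mathcal N(0,\Sigma^I)$ with $\Sigma^I\succ0$.

Chen et al. assume the same model for $p^O$, with parameters $\theta^O,\Sigma^O$. They also bound the density ratio error (their A3) and require $\chi^2(p^I\|p^O)<\infty$ (their A4). Our theorems need none of these further assumptions.

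Theorem 1 of [1] asserts that $|C_{\text{wTCP-DR}}|\le|C_{\rm naive}|+O(\sqrt{\log n/n})$, except with probability $\delta_1+\dots+\delta_4$. Here $\delta_1,\delta_2$ decay polynomially in $n$, and
$$\delta_3=e^{-c(d-1)^2/(m-1)},\qquad \delta_4=e^{-c\,n_{\rm eff}/(m-d)^2},$$
where $n_{\rm eff}$ is the effective sample size of the weights. The proof treats the weights as independent of the residuals, although they depend on the outcomes. The next proposition, proved in Appendix D, is our reason for changing the algorithm.

**Proposition 2.** *In the model of [1], let $\Delta^2=(\theta^I-\theta^O)^\top\Sigma^I(\theta^I-\theta^O)/\sigma^2$. With least squares and the exact density ratio, almost surely*
$$\liminf_{n\to\infty}|C_{\text{wTCP-DR}}|\ge2z\sigma\sqrt{1+\Delta^2}.$$
*Consequently, Theorem 1 of [1] does not hold as stated.*

Define the pilot's error and the resulting squared width ratio by
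$$S=\frac{(\tilde\theta-\theta^I)^\top\Sigma^I(\tilde\theta-\theta^I)}{\sigma^2},\qquad \tau^2=1+\frac{\gamma S}{\gamma+(1-\gamma)S},\qquad \rho=(1-2\gamma)\tau^2 .$$
For $\gamma<1/2$ we have $1-2\gamma\le\rho\le\frac{1-2\gamma}{1-\gamma}\le1-\gamma$. Our main result follows.

**Theorem 1.** *Assume A1, A2 and $1\le d\le m/2$. For every fixed pilot and every $0<u\le\gamma$,*
$$\mathbb P\big(|C_{\rm TCP}|^2>(\rho+u)\,|C_{\rm naive}|^2\big)\le K\exp\big(-c\,mu^2/\sqrt\gamma\big).$$
*In particular, taking $u=\gamma/2$, for all $n$ and all $p^O$,*
$$\mathbb P\big(|C_{\rm TCP}|\le(1-\gamma/4)\,|C_{\rm naive}|\big)\ge1-K\exp\big(-c\,d^{3/2}/\sqrt m\big).$$

Appendix A contains the proof. We draw three conclusions.

1. The exponent exceeds that of $\delta_3$ by a factor of order $\sqrt{m/d}$. The terms $\delta_1,\delta_2,\delta_4$ disappear, and a strict gain replaces the additive slack.
2. Refitting on the whole trial secures $\rho\le(1-2\gamma)/(1-\gamma)$ even with a useless pilot.
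3. An accurate pilot, $S\ll\gamma$, lowers $\rho$ to about $1-2\gamma$. This is the squared ratio for an oracle that knows $\theta^I$.

To see whether the exponent can be raised further, define for any method the failure event
$$\mathcal F_\kappa=\{|C|>(1-\kappa\gamma)|C_{\rm naive}|\},\qquad 0<\kappa\le1 .$$
Some margin is needed, since the naive method ties with itself. For small $\gamma$, this margin asks a method to remove roughly a fraction $\kappa$ of the naive interval's excess over the oracle width.

**Theorem 2.** *Let $d\ge K/\kappa$ and $\gamma\le c\kappa^2$. For every valid method, every $n$ and $p^O$, and every $p^I$ satisfying A1 and A2,*
$$\mathbb P(\mathcal F_\kappa)\ge c\,\kappa^2\gamma^2\exp(-K\kappa^{-3/2}\Gamma).$$

The bound holds at each Gaussian model, so it applies even to methods that are told $\theta^I,\Sigma^I,\sigma$. The proof, in Appendix B, uses validity only for linear models with symmetric unimodal noise.

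**Corollary 1.** *Fix $\kappa\in(0,1/4]$. Let $\delta^*$ be the infimum, over valid methods, of the supremum of $\mathbb P(\mathcal F_\kappa)$ over the models in Theorem 2. There are $d_0,\gamma_0>0$ such that, for $d_0\le d\le\gamma_0m$,*
$$\log(1/\delta^*)\asymp d^{3/2}/\sqrt m+\log m .$$
*All constants depend only on $\alpha$ and $\kappa$.*

The $\log m$ term is attained by a degenerate method that occasionally returns $\mathbb R$. In this range of $d$, superpolynomially small failure probability is possible exactly when $d\gg m^{1/3}(\log m)^{2/3}$.

## 4 Practical Algorithm: SCP-SC

When confounding is weak, a split method suffices and can attain the best constant. It keeps the naive prediction where that is close to the pilot's, and clips it elsewhere. Clipping goes back to the limited translation rules of Efron and Morris [10]. The calibration step is an instance of conformal risk control [11].

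Let $G\sim\mathcal N(0,1)$ and $\kappa\in(0,1)$. Let $b>0$ solve $\mathbb E(|G|-b)_+^2=\kappa$, and put
$$J(b)=\mathbb E\int_0^{|G|}\min(a,b)^2\,da,\qquad I(\kappa)=\sqrt2\,z^2\phi(z)J(b).$$
Write $\operatorname{clip}(a,l)=\max\{-l,\min(a,l)\}$.

> **Algorithm 2 (SCP-SC).** Let $\hat\sigma^2$ be the training fold's residual sum of squares divided by $M-d>0$. Let $U$ be uniform on $[0,1]$.
>
> 1. Define $\mu_U(x)=x^\top\tilde\theta+\operatorname{clip}\big(x^\top(\hat\theta-\tilde\theta),\,Ub\hat\sigma\sqrt{2\gamma}\big)$.
> 2. Put $H_i(s)=\mathbb P_U(|y_i-\mu_U(x_i)|\le s)$.
> 3. Let $\hat s$ be the least $s$ with $\sum_{i\le M}H_i(s)\ge(1-\alpha)(M+1)$.
>
> Draw $U$ and return $\mu_U(x_N)\pm\hat s$.

This method is fold-valid. Adding $H_N$ to the sum gives a threshold $s_+\le\hat s$ that is symmetric in the $M+1$ points. Hence $\mathbb EH_N(\hat s)\ge\mathbb EH_N(s_+)\ge1-\alpha$.

**Theorem 3.** *Fix $\kappa\in(0,1)$. Take a sequence of models satisfying A1 and A2, with fixed observational data, such that $\gamma\to0$ and $\Gamma/\log m\to\infty$.*

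1. *If $S/\gamma\to0$, then SCP-SC has $\mathbb P(\mathcal F_\kappa)\le e^{-(I(\kappa)+o(1))\Gamma}$.*
2. *Every fold-valid method has $\mathbb P(\mathcal F_\kappa)\ge e^{-(I(\kappa)+o(1))\Gamma}$.*

The proof is in Appendix C.

## 5 Conformal Inference of Individual Treatment Effect

Run TCP-SC in each arm with $\alpha/2$ in place of $\alpha$, and take all differences of points in the two intervals. By the union bound, the result covers $Y(1)-Y(0)$ with probability at least $1-\alpha$. Its width is the sum of the two widths. If both arms satisfy the assumptions of Theorem 1 with the same $m$ and $d$, this sum is at most $1-\gamma/4$ times its naive counterpart, except with probability $Ke^{-c\Gamma}$.

## 6 Related Work

The closest work is [1], from which we take the model, the baseline and the question. Qchohi, Moysen Cortes and Zecchin [12] also combine the two data sources under arbitrary confounding. They prove coverage up to a chosen tolerance and demonstrate efficiency in experiments.

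Shrinking an unbiased estimator towards a biased one is due to Green and Strawderman [6], and was applied to trials in [7]. The quantity $\tau^2-1$ is Dicker's oracle James–Stein prediction risk [8, Proposition 4], with $m+1-d$ in place of $m-1-d$. Our proof uses the link between Stein shrinkage and generalized cross-validation [9].

Conformal widths are compared with oracle or Bayesian intervals in [5, 13, 14], and Gibbs and Candès [15] analyze full conformal regression in proportional dimension. Yang and Kuchibhotla [16] select the shortest of several conformal sets, at a cost in either coverage or width. The cancellation between nearby sample quantiles is the phenomenon behind Bahadur's representation [17] and cube root asymptotics [18]. We know of no earlier result giving the optimal probability with which a valid method can beat split conformal prediction.

## 7 Conclusion

Sharing the calibration fold lets a distribution-free interval beat the naive one with failure exponent of order $d^{3/2}/\sqrt m$, under arbitrary confounding. For small $d/m$, this order is optimal apart from an additive $\log m$. Our width results concern the Gaussian model. The exact constant remains open under strong confounding and for methods that are valid but not fold-valid.

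## A Proof of Theorem 1

In Appendices A–C we rescale so that $\sigma=1$ and $\Sigma^I=I$. Write $\theta=\theta^I$, $V=\|\hat\theta-\theta\|^2$, and $F_0=2\Phi-1$ on $[0,\infty)$. Lemmas 1 and 2 are in Appendix E.

In this appendix we also subtract $x^\top\tilde\theta$ from every outcome, so that $\tilde\theta=0$ and $\|\theta\|^2=S$. At the true test outcome, $Y=X\theta+\varepsilon$.

Write a candidate as the true outcome plus $\omega$. Let $A(\omega),B(\omega),g(\omega),r(\omega)$ be the quantities in Algorithm 1; an omitted argument means $\omega=0$. A subscript $c$ restricts a vector to the calibration fold. Put
$$h=P_{NN},\qquad p=(PY)_N,\qquad e=Y_N-p,\qquad \beta=1-h+hg .$$

Fix $1\le t\le c_0d$, where $c_0$ is a small constant, and set $\delta=\sqrt{dt}/N$. Then
$$\delta=\gamma\sqrt{t/d}=\sqrt{\gamma t/N},\qquad t/N\le\delta\le\sqrt{c_0}\,\gamma .$$

The proof has three steps. Step one compares the vectors $r_c$ and $\nu$. Step two controls the dependence on the candidate. Step three compares the quantiles.

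### Step one

We have $\nu=\varepsilon_c-\sqrt V\xi$, where $\xi\sim\mathcal N(0,I_M)$ is independent of $(\varepsilon_c,V)$. By Hotelling's distribution, $V$ is a ratio $\chi^2_d/\chi^2_{M-d+1}$ of independent variables. So $V/(1+V)\sim{\rm Beta}(\frac d2,\frac{M+1-d}2)$, with mean $2d/(N+1)$.

The law of $(X,\varepsilon)$ is invariant under rotations of $\mathbb R^N$. Hence $P$ is a uniformly random projection of rank $d$, and both $PY$ and $Y-PY$ have uniform directions.

Put $L=\|\varepsilon_c\|^2/M$ and $\varsigma=B/(N-d)$. By Lemma 1 and Gaussian tails, the following hold with probability at least $1-Ke^{-ct}$:
$$\begin{gathered}
L,\ \varsigma,\ \|\varepsilon\|^2/N,\ \|\xi\|^2/M=1+O(\sqrt{t/N}),\qquad |\langle\varepsilon_c,\xi\rangle|\le K\sqrt{Nt},\\
\|P\varepsilon\|^2=d+O(\sqrt{dt}),\qquad A=(d+NS)\big(1+O(\sqrt{t/d})\big),\\
h=\gamma+O(\delta),\quad \tfrac V{1+V}=2\gamma+O(\delta),\quad p^2\le tA/N,\quad e^2\le tB/N .
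\end{gathered}\tag{2}$$
For the estimate of $A$, expand $A=\|X\theta\|^2+2\langle X\theta,\varepsilon\rangle+\|P\varepsilon\|^2$. The first term is $S\chi^2_N$. The cross term is $O(\sqrt{NSt})=O((d+NS)\sqrt{t/d})$.

For small $c_0$, (2) gives
$$A\ge d/2,\qquad N/4\le B\le2N,\qquad h\le3\gamma/2\le3/4,\qquad gA\le Kd .$$
Since $r-\varepsilon=gPY-P\varepsilon$, it also gives $\|r-\varepsilon\|\le K\sqrt d$ and $\|r+\varepsilon\|\le K\sqrt N$.

The pair $(r-\varepsilon,r+\varepsilon)$ has a rotation-invariant law. Apply Lemma 1(c) to it, with the projection onto the calibration coordinates. Outside a further event of probability $4e^{-ct}$,
$$\|r_c\|^2-\|\varepsilon_c\|^2=\tfrac MN(\|r\|^2-\|\varepsilon\|^2)+O(\sqrt{dt}).$$
Let $\mathcal E$ be the event that this and (2) hold. We work on $\mathcal E$.

Because $\|r\|^2-\|\varepsilon\|^2=g^2A-\|P\varepsilon\|^2=O(d)$, we obtain
$$\frac{\|r_c\|^2}{ML}=1-\gamma+\frac{g^2A}{N\varsigma}+O(\delta),\qquad \beta=1-\gamma+\gamma g+O(\delta). \tag{3}$$

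Consider the generalized cross-validation criterion
$$Q(a)=\frac{1-\gamma+a^2A/(N\varsigma)}{(1-\gamma+\gamma a)^2},\qquad 0\le a\le1 .$$
Its derivative has the sign of $a(N-d)A-dB$, so $g$ minimizes it. For $g_*=\gamma/(\gamma+S)$, (2) gives $g_*^2A/(N\varsigma)=\gamma g_*+O(\delta)$. Hence
$$Q(g)\le Q(g_*)=(1-\gamma+\gamma g_*)^{-1}+O(\delta)=\tau^2+O(\delta). \tag{4}$$

For the naive residuals, (2) gives
$$\frac{\|\nu\|^2}{ML}=1+V+O\big((\sqrt V+V)\sqrt{t/N}\big)=(1+V)(1+O(\delta)).$$
Here we used $(\sqrt V+V)/(1+V)\le2\sqrt{V/(1+V)}\le K\sqrt\gamma$. Thus $ML/\|\nu\|^2=1-2\gamma+O(\delta)$. Together with (3) and (4), this yields
$$\frac{\|r_c\|^2}{\beta^2\|\nu\|^2}\le\rho+K\delta,\qquad \|r_c\|^2\ge cN. \tag{5}$$

If $\gamma\le1/4$, then $V\le K\gamma$, so $\|r_c-\nu\|\le\|r-\varepsilon\|+\sqrt V\|\xi\|\le K\sqrt d$. Therefore
$$\big\|\,r_c/\|r_c\|-\nu/\|\nu\|\,\big\|\le K\sqrt\gamma. \tag{6}$$
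For $\gamma>1/4$, (6) holds trivially.

### Step two

Put $p(\omega)=p+h\omega$ and $e(\omega)=e+(1-h)\omega$. Then
$$A'(\omega)=2p(\omega),\qquad B'(\omega)=2e(\omega),\qquad r_N(\omega)=e(\omega)+g(\omega)p(\omega).$$

We first locate the accepted candidates. Each of them satisfies
$$|r_N(\omega)|\le\|r(\omega)\|/\sqrt{M-k+1}\le K\|r(\omega)\|/\sqrt N. \tag{7}$$
For every $\omega$ we have $g(\omega)^2A(\omega)\le B(\omega)$, so $\|r(\omega)\|^2\le2B(\omega)$. Also, $\sqrt{A(\omega)}$ and $\sqrt{B(\omega)}$ are 1-Lipschitz. It follows that $\sqrt{B(\omega)}\le\sqrt{2N}+|\omega|$ and
$$g(\omega)|p|\le\sqrt{t/N}\,g(\omega)\sqrt A\le\sqrt{t/N}\,\big(\sqrt{B(\omega)}+|\omega|\big).$$
Now $r_N(\omega)=e+g(\omega)p+(1-h+hg(\omega))\omega$, with $1-h\ge1/4$. So (7) implies
$$|\omega|/4\le K\sqrt t+K\sqrt{t/N}\,|\omega| .$$
For small $c_0$, every solution of (7) therefore lies in $\Omega=[-K_1\sqrt t,K_1\sqrt t]$, where $K_1$ depends only on $\alpha$.

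On $\Omega$ we have $|\sqrt{A(\omega)}-\sqrt A|\le\sqrt h\,|\omega|\le K\sqrt{tA/N}$. Thus
$$A(\omega)\asymp A,\quad B(\omega)\asymp N,\quad |p(\omega)|\le K\sqrt{tA/N},\quad |e(\omega)|\le K\sqrt t,\quad g(\omega)^2A\le KN .$$
The function $g(\cdot)$ is Lipschitz on $\Omega$, and almost everywhere
$$|g'(\omega)|\le2g(\omega)\Big(\frac{|e(\omega)|}{B(\omega)}+\frac{|p(\omega)|}{A(\omega)}\Big)\le K\sqrt{\frac t{NA}} .$$
Hence $|g(\omega)-g|\le Kt/\sqrt{NA}$. Both $|g'(\omega)p(\omega)|$ and $h|g(\omega)-g|$ are then at most $Kt/N$, which gives
$$r_N'(\omega)\ge\beta(1-K\delta)>0\quad\text{a.e. on }\Omega. \tag{8}$$

Let $P_N$ be the last column of $P$, whose norm is $\sqrt h$. On the calibration coordinates,
$$r(\omega)-r=(g(\omega)-g)PY-(1-g(\omega))\,\omega P_N .$$
The right side has norm at most $Kt/\sqrt N+K\sqrt{t\gamma}\le K\delta\sqrt N$. By (5),
$$\|r_c(\omega)-r_c\|\le K\delta\|r_c\|\quad\text{on }\Omega. \tag{9}$$
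Moreover, $\nu$ and all the vectors $r_c(\omega)$ lie in the span of the four vectors $\nu,r_c,(PY)_c,(P_N)_c$.

### Step three

Take $t=c_2Nu^2/\sqrt\gamma$ with $c_2\le c_0$ small. If $t<1$, the theorem is trivial for large $K$. Otherwise $1\le t\le c_0d$ and $\delta\le\sqrt{c_2}\,u$.

Apply an independent Haar orthogonal matrix $O$ to the calibration rows of $(X,\varepsilon)$. This preserves the law of the data and leaves $r_N(\omega)$ and $\|r(\omega)\|$ unchanged. It replaces $\nu$ and $r_c(\omega)$ by $O\nu$ and $Or_c(\omega)$. So it suffices to study the rotated data, conditionally on original data in $\mathcal E$.

By (6) and (9), for small $c_2$, Proposition 3 below applies with $\eta=\min(2,K\sqrt\gamma)$ and with $u/8$ in place of $u$. Except with probability $Ke^{-cMu^2/\sqrt\gamma}$,
$$q(Or_c(\omega))\le(1+u/8)\,\frac{\|r_c\|}{\|\nu\|}\,q(O\nu)\qquad\text{for all }\omega\in\Omega .$$
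Any two accepted candidates $\omega,\omega'$ satisfy (7), so they lie in $\Omega$. By (8),
$$\beta(1-K\delta)|\omega-\omega'|\le|r_N(\omega)|+|r_N(\omega')|\le(1+u/8)\frac{\|r_c\|}{\|\nu\|}\,|C_{\rm naive}| .$$
By (5), the squared width ratio is at most $(1+u/8)^2(\rho+K\delta)$. This is at most $\rho+u$ for small $c_2$. Adding $\mathbb P(\mathcal E^c)\le Ke^{-ct}$ completes the proof. ∎

**Proposition 3 (Quantiles of nearby vectors).** *There is $c_1=c_1(\alpha)\in(0,1)$ with the following property. Let $w_0,w_1$ be unit vectors in a subspace $\mathcal W\subset\mathbb R^M$ of dimension at most four. Suppose $\|w_0-w_1\|\le\eta\le2$ and $0<u\le\min(\eta,1)$. For Haar $O$, with probability at least $1-Ke^{-cMu^2/\eta}$,*
$$q(Ow)\le(1+u)\,q(Ow_0)\quad\text{for all }w\in\mathcal W\text{ with }\|w-w_1\|\le c_1u .$$

*Proof.* We may assume that $Mu^2/\eta$ exceeds a large constant. Put $\epsilon=c_3u/\eta$, with $c_3$ small compared with $c_1$. Then $M\epsilon^2\ge cMu^2/\eta$.

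Enlarge $\mathcal W$ if needed and identify it with $\mathbb R^4$, with $w_0$ as first basis vector. The restriction of $O$ has the law of $WR^{-1}$, where $W$ is an $M\times4$ standard Gaussian matrix and $R$ is the upper triangular Cholesky factor of $W^\top W$.

Except with probability $Ke^{-cM\epsilon^2}$, we have $\|W^\top W/M-I\|\le\epsilon$. Then $T=R_{11}R^{-1}$ satisfies $Tw_0=w_0$ and $\|T-I\|\le K\epsilon$. For every admissible $w$,
$$\|Tw-w_1\|\le\|(T-I)(w-w_0)\|+\|w-w_1\|\le2c_1u .$$
Let $W_i$ be the rows of $W$, and put
$$a_i=|\langle W_i,w_0\rangle|,\qquad \zeta_i=|\langle W_i,w_1\rangle|+2c_1u\|W_i\| .$$
It now suffices to show $q(\zeta)\le(1+u)q(a)$.

For a unit vector $w$, $s\le4z$ and $l\ge0$,
$$\mathbb P\big(|\langle W_1,w\rangle|\le s<|\langle W_1,w\rangle|+l\|W_1\|\big)\le Kl. \tag{10}$$
Indeed, on this event $\|W_1\|\le s+\|W_1^\perp\|$. The orthogonal component $W_1^\perp$ is independent of $\langle W_1,w\rangle$, which has a bounded density.

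For $s\in[z/2,2z]$, let $Z_s=\mathbf 1\{\zeta_1\le(1+u)s\}-\mathbf 1\{a_1\le s\}$. By (10), for small $c_1$,
$$Ku\ge\mathbb EZ_s\ge F_0((1+u)s)-F_0(s)-Kc_1u\ge cu .$$
Since $\zeta_1\le a_1+3\eta\|W_1\|$, (10) also gives $\mathbb P(Z_s=-1)\le K\eta$. Thus $\mathbb EZ_s^2=\mathbb E|Z_s|\le K\eta$.

For small $c_3$, the condition $|F_0(s)-(1-\alpha)|\le\epsilon$ forces $s\in[z/2,2z]$, and Lemma 2 applies with $\mu=cMu$. So, except with probability $Ke^{-cMu^2/\eta}$, at least $k$ of the $\zeta_i$ are at most $(1+u)q(a)$. ∎

## B Proofs of Theorem 2 and Corollary 1

If the noise density is flat near $\pm z$, a small error in the centre of an interval costs no coverage. The naive interval is then nearly optimal, and no valid method can reliably shorten it. Flattening over a length of order $\sqrt\gamma$ costs only order $\gamma^{3/2}$ per sample in $\chi^2$ divergence.

**Proposition 4.** *Let the calibration and test points be i.i.d., with $x\sim\mathcal N(0,I)$ and $y-x^\top\theta$ having conditional density $f_x$. Let the training fold be fixed or independent of them. Suppose $C$ covers with probability at least $1-\alpha$. For $\lambda\in(0,1]$, put*
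$$D=x_N^\top(\hat\theta-\theta),\qquad q=q(\nu),\qquad \bar q=\min(|q-z|,z/2),$$
$$R=\int(f_{x_N}-\lambda)_+-\int_{D-q}^{D+q}(f_{x_N}-\lambda)\ \ge0 .$$
*Then, for $\gamma\le1$,*
$$K\,\mathbb P(\mathcal F_\kappa)\ge2\kappa\gamma\lambda(z-\mathbb E\bar q)-\mathbb E[R;\bar q<z/2]-K\,\mathbb E\bar q^4-1/M, \tag{11}$$
$$\mathbb E\bar q^4\le K\Big(M^{-2}+\big(\mathbb E\textstyle\int|f_x-\phi|\big)^4+\mathbb E\min(V,1)^4\Big). \tag{12}$$

*Proof.* Let $\pi(C)$ be the coverage of $C$ given everything except $y_N$. Every set satisfies $\pi(C)\le\int(f_{x_N}-\lambda)_++\lambda|C|$, and the naive interval falls short of this bound by exactly $R$. Outside $\mathcal F_\kappa$, when $\bar q<z/2$, it follows that
$$\pi(C)-\pi(C_{\rm naive})\le R-2\kappa\gamma\lambda(z-\bar q).$$
In all other cases the left side is at most one. Its expectation is at least $-1/M$, by the equality case of (1). Since $\mathbb P(\bar q=z/2)\le K\mathbb E\bar q^4$, we obtain (11).

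Given the training fold, let $F$ be the distribution function of $|\nu_1|$. Under Gaussian noise, $\nu_1$ would be $\mathcal N(0,1+V)$. Hence
$$\sup|F-F_0|\le\mathbb E\textstyle\int|f_x-\phi|+K\min(V,1).$$
Also $\bar q\le K|F_0(q)-(1-\alpha)|$, and Lemma 2 gives $\mathbb E(F(q)-(1-\alpha))^4\le K/M^2$. This proves (12). ∎

**Proof of Theorem 2.** Let $\ell=\Lambda\sqrt\gamma$, where $\Lambda=K_2/\sqrt\kappa$ and $K_2$ is large. The assumption $\gamma\le c\kappa^2$ ensures $\ell\le z/2$ and $\ell^8\le\gamma^2$.

Obtain $f$ from $\phi$ by replacing it on $\pm[z-\ell,z+\ell]$ with its average $\lambda$ there. Then $f$ is a symmetric unimodal density with bounded fourth moment, and
$$\lambda\ge\phi(3z/2),\qquad \sup|f-\phi|\le K\ell,\qquad \textstyle\int|f-\phi|\le K\ell^2,\qquad \chi^2(f\|\phi)\le K\ell^3 .$$
Let $\mathbb P_f$ be the model with interventional noise density $f$ and all else unchanged. Expectations below are under $\mathbb P_f$.

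Given the training design $X_t$, the variable $V$ is a positive semidefinite quadratic form in i.i.d. centred noise. Its matrix has trace $\operatorname{tr}(X_t^\top X_t)^{-1}$, a sum of $d$ variables each distributed as $1/\chi^2_{M-d+1}$. Hence
$$\mathbb EV^2\le K\,\mathbb E\big(\operatorname{tr}(X_t^\top X_t)^{-1}\big)^2\le\frac{Kd^2}{(M-d-1)(M-d-3)}\le K\gamma^2 .$$
So $\mathbb ED^4=3\mathbb EV^2\le K\gamma^2$, and (12) gives $\mathbb E\bar q^4\le K\gamma^2$.

We have $\int(f-\lambda)_+=\int_{-z}^z(f-\lambda)$. The difference $f(\pm z+a)-\lambda$ vanishes for $|a|\le\ell$. For other $a$, its absolute value is at most $K|a|\le K|a|^3/\ell^2$. Thus
$$R\le K(|D|+|q-z|)^4/\ell^2,\qquad \mathbb E[R;\bar q<z/2]\le K\gamma/\Lambda^2 .$$
Now (11) gives
$$K\,\mathbb P_f(\mathcal F_\kappa)\ge\kappa\gamma\lambda z-K\gamma/\Lambda^2-K\gamma^2-1/M\ge\kappa\gamma\lambda z/2,$$
by the choice of $K_2$ and the assumptions on $d$ and $\gamma$.

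The event $\mathcal F_\kappa$ involves only $m$ interventional outcomes. By Cauchy–Schwarz,
$$\mathbb P_f(\mathcal F_\kappa)^2\le\mathbb P(\mathcal F_\kappa)\,(1+K\ell^3)^m .$$
Since $m\ell^3\le\Lambda^3\Gamma$, the theorem follows. ∎

**Proof of Corollary 1.** Theorem 2 gives $\log(1/\delta^*)\le K(\Gamma+\log m)$. Theorem 1 gives $\delta^*\le Ke^{-c\Gamma}$, which suffices when $d>\sqrt m$. For $d\le\sqrt m$, it remains to show $\delta^*\le Km^{-1/4}$ for large $m$.

Let $j=\lceil m^{3/4}\rceil$. Return $\mathbb R$ with probability $\pi_0=j/(\alpha(M+1))$. Otherwise return the naive interval with rank $k-j$ in place of $k$. The coverage is at least
$$\pi_0+(1-\pi_0)(1-\alpha)-j/(M+1)=1-\alpha .$$

In the Gaussian model, the variables $|\nu_i|/\sqrt{1+V}$ are i.i.d. with distribution function $F_0$. Apply the Dvoretzky–Kiefer–Wolfowitz inequality. Except with probability $2e^{-c\sqrt m}$, the values of $F_0$ at their order statistics $k-j$ and $k$ are $1-\alpha+O(m^{-1/4})$ and differ by at least $j/(2M)$. The ratio of these order statistics is then at most $1-cm^{-1/4}\le1-\kappa\gamma$. ∎

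## C Proof of Theorem 3

Put $v=2\gamma$ and $\lambda=\phi(z)$, and note that $Mv^{3/2}\sim\sqrt2\,\Gamma$. Constants may now depend on $\kappa$ and on the number $b'$ chosen below.

Call a training fold *typical* if $|V/v-1|$ and $|\hat\sigma-1|$ are at most $\gamma^{1/8}$. By Lemma 1, other folds have probability at most $Ke^{-cd\gamma^{1/4}}$, and $d\gamma^{1/4}/\Gamma\to\infty$. We therefore fix a typical fold; all estimates are uniform over such folds. For a new feature vector $x$, write $D=x^\top(\hat\theta-\theta)=\sqrt V\,G$.

**Upper bound.** Let $D_U=\mu_U(x)-x^\top\theta$. Clipping is Lipschitz in both arguments and $S=o(v)$. So, in $L^4$,
$$D/\sqrt v-G\to0,\qquad D_U/\sqrt v-\operatorname{clip}(G,Ub)\to0 .$$
Let $s\to z$ and $s'=(1-\kappa\gamma)s$. For a point with noise $\varepsilon$, define
$$Z_s=\mathbb P_U(|\varepsilon-D_U|\le s')-\mathbf 1\{|\varepsilon-D|\le s\}.$$

Taylor's theorem gives $\mathbb P(|\varepsilon-a|\le s)=F_0(s)-s\phi(s)a^2+O(a^4)$ for all $a$. Therefore
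$$\mathbb EZ_s=z\lambda v\big(1-\mathbb E\operatorname{clip}(G,Ub)^2-\kappa+o(1)\big).$$
By the definition of $b$,
$$1-\mathbb E\operatorname{clip}(G,Ub)^2-\kappa=\mathbb E\int_0^{|G|}\big(2a\min(a/b,1)-2(a-b)_+\big)\,da=\frac{2J(b)}b .$$

For the second moment, replace $D,D_U,s'$ by $\sqrt vG,\ \sqrt v\operatorname{clip}(G,Ub),\ s$. The noise density is bounded, so this changes $Z_s$ by $o(\sqrt v)$ in $L^1$. After the replacement, suppose $\sqrt v|G|<s$, which fails with probability $o(\sqrt v)$. Then $|Z_s|=\min(|a|/b,1)$ when $\varepsilon=\pm s+\sqrt v\,a$ with $a$ between $0$ and $G$, and $Z_s=0$ elsewhere. Dominated convergence gives
$$\mathbb EZ_s^2=2\lambda\sqrt v\,\big(J(b)/b^2+o(1)\big),\qquad \mathbb E|Z_s|=O(\sqrt v).$$

Apply Lemma 2 to the scores $|\nu_i|$ with $\epsilon=\gamma^{5/8}$. The relevant values of $s$ tend to $z$. Also $M\epsilon^2/\Gamma\to\infty$ and $\epsilon\,\mathbb E|Z_s|=o(v)$. We may thus take $\mu\sim M\,\mathbb EZ_s$, which is $o(M\,\mathbb EZ_s^2)$. The resulting exponent is asymptotic to
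$$\frac{M(\mathbb EZ_s)^2}{2\,\mathbb EZ_s^2}\sim Mv^{3/2}z^2\lambda J(b)\sim I(\kappa)\Gamma .$$
When the sum in Lemma 2 is nonnegative, $\sum_iH_i((1-\kappa\gamma)q(\nu))\ge k$. Then $\hat s\le(1-\kappa\gamma)q(\nu)$, which proves part 1.

**Lower bound.** Fix $b'>b$. When $0<D\le z/2$, put $\psi(a)=\min(a,b'\sqrt v)\,\mathbf 1\{0<a<D\}$ and
$$f_x(a)=\phi(a)+z\lambda\big(\psi(a-z)-\psi(a+z)\big).$$
Use the mirror image when $-z/2\le D<0$, and take $f_x=\phi$ otherwise. Then $|f_x/\phi-1|=O(\sqrt v)$ uniformly, so $f_x$ is a density for small $v$. Moreover,
$$\mathbb E\!\int|f_x-\phi|=O(v),\qquad \chi^2:=\mathbb E\!\int\frac{(f_x-\phi)^2}\phi\sim2z^2\lambda v^{3/2}J(b').$$

Let $\mathbb P_f$ give the calibration and test points this noise, with the training fold held fixed. A fold-valid method covers under $\mathbb P_f$, so Proposition 4 applies. Since $d\to\infty$, (12) gives $\mathbb E\bar q^4=O(M^{-2}+v^4)=o(v^2)$.

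The signs of $f_x-\lambda$ and $\phi-\lambda$ can differ only on a set of length $O(\sqrt v)$, where both functions are $O(\sqrt v)$. Hence
$$\int(f_x-\lambda)_+=\int_{-z}^z(f_x-\lambda)+O(v^{3/2}).$$
In all cases $|f_x(\pm z+a)-\lambda|\le K|a|$. For $0<a<D\le z/2$, more precisely,
$$f_x(\pm z+a)-\lambda=\mp z\lambda(a-b'\sqrt v)_++O(a^2).$$
Integrating from $\pm z$ to $D\pm q$ gives
$$R\le z\lambda(|D|-b'\sqrt v)_+^2+K\big(|D|^3+|q-z|(|D|+|q-z|)+v^{3/2}\big).$$
Negative $D$ follows by symmetry, and the cubic term covers $|D|>z/2$. By (11),
$$K\,\mathbb P_f(\mathcal F_\kappa)\ge z\lambda v\big(\kappa-\mathbb E(|G|-b')_+^2-o(1)\big)\ge cv .$$

Let $\mathcal L$ be the likelihood ratio of the calibration fold, and fix $\vartheta>1$. Under the Gaussian model, Taylor expansion of each factor gives $\log\mathbb E\mathcal L^\vartheta\sim\vartheta(\vartheta-1)M\chi^2/2$. Hölder's inequality then yields
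$$\log\mathbb P(\mathcal F_\kappa)\ge\frac\vartheta{\vartheta-1}\log(cv)-(\vartheta+o(1))\sqrt2\,z^2\lambda J(b')\,\Gamma .$$
The first term is $O(\log m)=o(\Gamma)$. Average over typical folds, then let $\vartheta\downarrow1$ and $b'\downarrow b$. ∎

## D Proof of Proposition 2

Fix the test features $x$ and a candidate $y$ with $|y-x^\top\theta^O|<s<z\sigma\sqrt{1+\Delta^2}$. As $n\to\infty$, the augmented least squares fit converges almost surely to $\theta^O$. So the candidate's score is eventually below $s$.

For any $\epsilon>0$, the fit is eventually within $\epsilon$ of $\theta^O$. By the strong law of large numbers, the total weight of scores at most $s$ has limit superior at most
$$\mathbb P_{(x',y')\sim p^I}\big(|y'-x'^\top\theta^O|\le s+\epsilon\|x'\|\big).$$
This is below $1-\alpha$ for small $\epsilon$, because $y'-x'^\top\theta^O\sim\mathcal N(0,\sigma^2(1+\Delta^2))$. The candidate is therefore eventually accepted. Taking $s$ and $\epsilon$ rational gives one null set for all candidates, and Fatou's lemma gives the width bound.

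Now take $\Sigma^O=\Sigma^I=I$, $\sigma=1$, $\theta^O=0$, $\|\theta^I\|^2=1/4$ and $d=\lfloor m^{3/4}\rfloor$. The exact ratio satisfies A3. Assumption A4 holds because $1+\chi^2(p^I\|p^O)=\mathbb Ee^{G^2/4}=\sqrt2$, and this also gives $n_{\rm eff}\sim n/\sqrt2$.

Let $n\to\infty$ and then $m\to\infty$. All four $\delta_j$ and the additive slack vanish. Yet the naive width tends to $2z$ in probability, while the width of wTCP-DR is asymptotically at least $2z\sqrt{5/4}$. ∎

## E Auxiliary Lemmas

**Lemma 1 (Standard concentration).** *Let $1\le t\le j<l$. Let $\Pi$ be a uniformly random projection of rank $j$ in $\mathbb R^l$, and let $w,w'$ be unit vectors.*

- *(a) $\mathbb P(|\chi_j^2-j|>\sqrt{jt})\le2e^{-ct}$.*
- *(b) $\|\Pi w\|^2\sim{\rm Beta}(\frac j2,\frac{l-j}2)$, and $\mathbb P(|\|\Pi w\|^2-j/l|>\sqrt{jt}/l)\le2e^{-ct}$.*
- *(c) $\mathbb P(|\langle\Pi w,w'\rangle-\frac jl\langle w,w'\rangle|>\sqrt{jt}/l)\le4e^{-ct}$.*
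- *(d) A coordinate of a uniform unit vector in $\mathbb R^l$ exceeds $\sqrt{t/l}$ in absolute value with probability at most $2e^{-t/2}$.*

Parts (a) and (d) are classical. Part (b) follows from [19, Lemma 2.2], and (c) follows from (b) by polarization.

**Lemma 2 (Sums evaluated at a sample quantile).** *Let $W_1,\dots,W_M$ be i.i.d. Give each a real score, by a fixed function, with continuous distribution function $F$. Let $q$ be the $k$-th smallest score. For all $\epsilon>0$,*
$$\mathbb P(|F(q)-(1-\alpha)|>\epsilon)\le Ke^{-cM\epsilon^2}.$$
*Now let $Z_s(w)\in[-1,1]$ be jointly measurable, and let $1/M\le\epsilon\le\alpha(1-\alpha)/2$. Suppose $|F(s)-(1-\alpha)|\le\epsilon$ and $0<\mu\le M(\mathbb EZ_s-K\epsilon\,\mathbb E|Z_s|)-1$. Then*
$$\mathbb P\Big(\sum_iZ_s(W_i)<0\ \Big|\ q=s\Big)\le\exp\Big(-\frac{\mu^2}{2M(1+K\epsilon)\,\mathbb EZ_s^2+2\mu}\Big).$$

*Proof.* The first claim follows from the Dvoretzky–Kiefer–Wolfowitz inequality $\mathbb P(\sup|\hat F-F|>a)\le2e^{-2Ma^2}$ and from $|k/M-(1-\alpha)|\le2/M$.

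For the second, condition on $q=s$ and on which scores lie below and above $s$. One term of the sum belongs to the point with score $s$, and it is at least $-1$. The other terms are independent: $k-1$ are conditioned on a score below $s$, and $M-k$ on a score above $s$.

Both $(k-1)/(MF(s))$ and $(M-k)/(M(1-F(s)))$ equal $1+O(\epsilon)$. So these independent terms have total mean at least $M(\mathbb EZ_s-K\epsilon\,\mathbb E|Z_s|)$ and total variance at most $M(1+K\epsilon)\mathbb EZ_s^2$. After centring they are bounded by two, and Bernstein's inequality gives the claim. ∎
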